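\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nnz}{\mathsf{nnz}}
\newcommand{\Tmat}{{\cal T}_{\mathrm{mat}}}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Block Hadamard Flattening and Hashed Pooling:\\ Sparse Sketches for Least Squares with Coordinate-wise Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching replaces a least-squares instance $A\in\R^{n\times d}$, $b\in\R^n$ by a small pair $(SA,Sb)$. The coordinate-wise guarantee asks us to compute from this pair, with probability $1-\delta$, a vector $\widehat x$ with $\|\widehat x-x^\star\|_\infty\le\frac{\epsilon}{\sqrt d}\|Ax^\star-b\|_2\|A^\dagger\|_{\rm op}$, where $x^\star$ is the exact solution. Song and Zhang achieved it with $O(\epsilon^{-2}d\log(d/\delta))$ rows, a dense sketch, and running time $\wt O(nd+\epsilon^{-2}d^4)$.

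We keep their row count and make the sketch sparse. Let $\nnz:=\mathrm{nnz}(A)+n$. For the same sketch-and-solve estimator, we give a sketch with $\wt O(\sqrt d/\epsilon)$ nonzeros per column and running time
\[
\wt O\big(\min\{\epsilon^{-1}\sqrt d\cdot\nnz,\ nd+\epsilon^{-1}d^{5/2}\}+\epsilon^{-2}d^\omega\big).
\]
At this row count and polynomially small failure probability, no subspace embedding gives that estimator the guarantee with fewer nonzeros, up to logarithmic factors. We then show that the barrier is due to the estimator. A different decoder obtains the guarantee from one oblivious sketch with the same row count and $O(\log\frac d{\epsilon\delta})$ nonzeros per column, in time
\[
O\big(\nnz\cdot\log\tfrac{d}{\epsilon\delta}+\epsilon^{-2}d^2\log\tfrac d\delta+d^\omega\big).
\]
\end{abstract}

\section{Introduction}

In overconstrained least squares, one minimizes $\|Ax-b\|_2$ for a matrix $A\in\R^{n\times d}$ with $n\gg d$. The sketch-and-solve method~\cite{sar06} picks a random $S\in\R^{m\times n}$ without looking at the data and minimizes $\|SAx-Sb\|_2$. The pair $(SA,Sb)$ can be formed in one pass, updated in a stream, and added across machines. If only the objective value matters, $S$ can be very sparse. A \emph{CountSketch} of width $w$~\cite{ccfc02} is a matrix with $w$ rows whose $j$-th column is $\sigma(j)e_{h(j)}$, where all signs $\sigma(j)$ and buckets $h(j)\in[w]$ are independent and uniform. It gives regression in input-sparsity time~\cite{cw17}. A \emph{SparseStack}~\cite{kn14,nn13} stacks $t$ independent CountSketches and scales them by $t^{-1/2}$. With $t=O(\log d)$ and $O(d)$ rows in total, it embeds a $d$-dimensional subspace with constant distortion~\cite{h26}.

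A subspace embedding controls the Euclidean error of the solution, but it allows all of that error to fall on one coordinate. Price, Song and Woodruff~\cite{psw17} asked for an error that is smaller by a factor of $\sqrt d$ in every fixed direction. They proved such a bound for Gaussian sketches and gave a sparse embedding that violates it. They, and later Song, Ye, Yin and Zhang~\cite{syyz23}, also stated bounds for the subsampled randomized Hadamard transform. Song and Zhang~\cite{sz26} found gaps in both arguments. They gave a complete proof for a new transform, which pads the input to dimension $\wt O(n+\epsilon^{-2}d^3)$, flattens it with a Hadamard matrix, and pools it with Gaussian weights. That transform is dense, and its cost does not fall when $A$ is sparse.

This paper determines how sparse such a sketch can be. Our \emph{hash-pooled transform} has the form
\[
S=\diag(\Phi_1,\dots,\Phi_s)\,\Pi\,(I\otimes s^{-1/2}H_s)\,J,\qquad s=\wt O(\sqrt d/\epsilon).
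\]
Here $J$ copies each input coordinate, with random signs, into logarithmically many arrays of length $s$. The Hadamard matrix $H_s$ acts on each array. The fixed permutation $\Pi$ collects the $\ell$-th output of every array into block $\ell$. Finally, an independent CountSketch $\Phi_\ell$ pools block $\ell$ into $O(\sqrt d/\epsilon)$ rows.

We follow~\cite{sz26} in conditioning on the flattening stage and then using the independence of the pooled blocks. There, each block produces one Gaussian row and is isotropic up to error $d^{-1/2}$. Here, there are only about $\sqrt m$ blocks, and each needs only bounded norm and a nearly correct trace. In exchange, the rows are neither Gaussian nor independent. We handle this by removing one whole block at a time from the resolvent of the sketched Gram matrix.

\subsection{Main Result}

Throughout, $A$ has full column rank, $0<\epsilon\le1$ and $0<\delta<1/2$. We write $\|\cdot\|$ for the Euclidean and operator norms, and we put
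\[
x^\star:=\arg\min_x\|Ax-b\|,\qquad \widehat x:=\arg\min_x\|SAx-Sb\|,\qquad \eta:=\epsilon/\sqrt d .
\]
For a direction $a\in\R^d$ that is fixed in advance, the goal is
\begin{equation}\label{eq:target}
|a^\top\widehat x-a^\top x^\star|\le\eta\,\|a\|\,\|Ax^\star-b\|\,\|A^\dagger\|.
\end{equation}
The \emph{simultaneous guarantee} is Eq.~\eqref{eq:target} for all of $a=e_1,\dots,e_d$. As in~\cite{sz26}, we count exact arithmetic operations. We write $\Tmat(d,m,d)$ for the cost of a $d\times m$ by $m\times d$ product and $\omega$ for the matrix multiplication exponent. The notation $\wt O$ hides polylogarithmic factors in $n,d,1/\epsilon,1/\delta$, and $\nnz:=\mathrm{nnz}(A)+n$.

\begin{theorem}[Main result]\label{thm:main}
The oblivious sketch $S$ of Definition~\ref{def:sketch} has $m$ rows and at most $\zeta$ nonzeros per column, where
\[
m=O(\epsilon^{-2}d\log(1/\delta)),\qquad \zeta=O\big(\epsilon^{-1}\sqrt d\,\log(1/\delta)\log(d/(\epsilon\delta))\big).
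\]
For all fixed $A,b,a$, with probability at least $1-\delta$, the matrix $SA$ has full column rank and Eq.~\eqref{eq:target} holds. Replacing $\delta$ by $\delta/d$ gives the simultaneous guarantee. The sketch uses at most one block-diagonal Hadamard transform, its internal dimension is $N=\wt O(n+\epsilon^{-1}d^{3/2})$, and $\widehat x$ can be computed in time
\begin{align*}
T&=O\big(\min\{\zeta\cdot\nnz,\ Nd\log N\}+\Tmat(d,m,d)+d^\omega\big)\\
&=\wt O\big(\min\{\epsilon^{-1}\sqrt d\cdot\nnz,\ nd+\epsilon^{-1}d^{5/2}\}+\epsilon^{-2}d^\omega\big).
\end{align*}
The same accuracy holds for a plain SparseStack with $m$ rows and $O(\epsilon^{-1}\sqrt d\log(1/\delta))$ nonzeros per column.
\end{theorem}

The factor $\sqrt d/\epsilon$ in the sparsity is necessary. Call a random $S$ \emph{nondegenerate} if $\Pr[\|Se_j\|\le2]\ge3/4$ for every $j$, and $\Pr[U^\top S^\top SU\succeq I/2]\ge3/4$ for every $U\in\R^{n\times d}$ with orthonormal columns. Every subspace embedding with distortion $1/2$ and failure probability $1/4$ is nondegenerate. So are the sketches of Theorem~\ref{thm:main} when $\delta\le1/4$.

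\begin{theorem}[Sparsity lower bound]\label{thm:lower}
Let $q\ge2$ be an integer, $\delta\le\eta^{2q}$ and $n\ge d+\eta^{-2q}$. Let $S\in\R^{m\times n}$ be a nondegenerate oblivious sketch with at most $\zeta$ nonzeros per column. If, for all $A,b$, Eq.~\eqref{eq:target} with $a=e_d$ holds with probability at least $1-\delta$, then
\[
m\,\zeta^{2q-2}\ge\tfrac1{12}(64\eta)^{-2q}.
\]
In particular, for $q=2$ and $m=O(\epsilon^{-2}d\log(1/\delta))$, we get $\zeta=\Omega\big(\epsilon^{-1}\sqrt{d/\log(1/\delta)}\big)$.
\end{theorem}

Theorem~\ref{thm:lower} concerns the estimator $\widehat x$. If we decode $(SA,Sb)$ differently, logarithmic sparsity is enough.

\begin{theorem}[Input-sparsity time]\label{thm:decoder}
There are an oblivious sketch $S$ with $O(\epsilon^{-2}d\log(d/\delta))$ rows and $O(\log(d/(\epsilon\delta)))$ nonzeros per column, and a deterministic decoder that reads only $(SA,Sb)$, such that for all fixed $A,b$ the output $\wt x$ satisfies
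\[
\|\wt x-x^\star\|_\infty\le\eta\,\|Ax^\star-b\|\,\|A^\dagger\|
\]
with probability at least $1-\delta$. Sketching and decoding together take time
\[
O\big(\nnz\cdot\log(d/(\epsilon\delta))+\epsilon^{-2}d^2\log(d/\delta)+d^\omega\big).
\]
For a single direction $a$ that is given to the decoder, $O(\epsilon^{-2}d\log(1/\delta)+d\log d)$ rows suffice to estimate $a^\top x^\star$ with the accuracy of Eq.~\eqref{eq:target} and failure probability $\delta$.
\end{theorem}

The closest earlier result is Theorem~1.1 of Song and Zhang~\cite{sz26}. The table compares the costs of the simultaneous guarantee, omitting logarithmic factors. All three sketches have $O(\epsilon^{-2}d\log(d/\delta))$ rows.
\begin{center}\small
\begin{tabular}{llll}
\hline
 & estimator & nonzeros per column & total time\\
\hline
\cite{sz26} & sketch-and-solve & $\epsilon^{-2}d$ & $nd+\epsilon^{-2}d^4$\\
Theorem~\ref{thm:main} & sketch-and-solve & $\epsilon^{-1}\sqrt d$ & $\min\{\epsilon^{-1}\sqrt d\,\nnz,\ nd+\epsilon^{-1}d^{5/2}\}+\epsilon^{-2}d^\omega$\\
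Theorem~\ref{thm:decoder} & median of iterates & $1$ & $\nnz+\epsilon^{-2}d^2+d^\omega$\\
\hline
\end{tabular}
\end{center}
Price, Song and Woodruff~\cite{psw17} suggested placing one large CountSketch in front of a dense sketch, which makes the leading cost $O(\nnz)$. The usual second-moment analysis of the simultaneous guarantee then needs about $\epsilon^{-2}d^2/\delta$ intermediate rows, so the dense stage costs at least $\epsilon^{-2}d^3/\delta$. Our bounds are polylogarithmic in $1/\delta$. Preconditioned iterative solvers~\cite{cw17} reach high accuracy in nearly input-sparsity time, but they read $A$ many times. Every result here uses one oblivious linear sketch.

Several ingredients come from earlier work. Dasgupta, Kumar and Sarl\'os~\cite{dks10} combined block Hadamard matrices with hashing to embed a single vector. The SparseStack parameters in Theorem~\ref{thm:main} are those of the sparse Johnson--Lindenstrauss transform of Kane and Nelson~\cite{kn14} at distortion $\eta$. However, fixed-vector bounds do not imply Eq.~\eqref{eq:target}, even together with a subspace embedding~\cite[Section~2.2]{sz26}. Leave-one-out resolvent identities are classical~\cite{bs10}, and our core lemma is an isotropic law in the spirit of~\cite{bekyy14}. Derezi\'nski, Liao, Dobriban and Mahoney~\cite{dldm21} used such identities for data-dependent sparse sketches with independent rows. Wang, Zhang and Dobriban~\cite{wzd24} proved asymptotic normality for least squares with sparse sketches. The iteration behind Theorem~\ref{thm:decoder} is a form of the iterative double sketching of Wang, Ouyang and Xu~\cite{wox22}, which builds on~\cite{pw16}, and medians over hash tables go back to~\cite{ccfc02}. What we add to that iteration is a bound in each fixed direction and a tail bound for the median of its dependent iterates.

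\paragraph{Roadmap.}
Section~\ref{sec:barrier} reviews the earlier evidence against sparse sketches and proves Theorem~\ref{thm:lower}. Section~\ref{sec:transform} defines the transform and computes the moments of its pooling step. Section~\ref{sec:core} proves the core lemma. Section~\ref{sec:consequences} derives Theorems~\ref{thm:main} and~\ref{thm:decoder}. The letter $C$ denotes a universal constant that may change from line to line.

\section*{AI Disclosure}
This paper, including its proofs, was produced by an AI model.

\section{Barriers to Sparsity}\label{sec:barrier}

\subsection{The Evidence in Prior Work}

Theorem~2 of~\cite{psw17} shows that a sparse sign matrix with $d^{3/2}$ rows and $d^{1/4}$ nonzeros per column can violate the simultaneous guarantee. This concerns one family of matrices. The abstract of~\cite{syyz23} goes further and asserts that the guarantee requires dense sketches. Read literally, this is too strong, since only an $\wt O(\epsilon/\sqrt d)$ fraction of the entries in Theorem~\ref{thm:main} are nonzero. Theorem~\ref{thm:lower} is a quantitative form of the barrier, and it assumes neither independent columns nor random signs. It bounds the sparsity of $S$, not the time needed to apply $S$.

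\subsection{A Lower Bound for Sketch-and-Solve}

The proof uses the tensor-power device behind the Welch bound~\cite{w74}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P$ project onto the orthogonal complement of $Se_1,\dots,Se_{d-1}$. Let $j$ and $j'$ range over the $n':=n-d+1$ indices $d,\dots,n$, and put $A_j:=[e_1,\dots,e_{d-1},e_j]$. Call $j$ good if $A_j^\top S^\top SA_j\succeq I/2$ and $\|Se_j\|\le2$. Each $j$ is good with probability at least $1/2$. Put $X_j:=PSe_j$ if $j$ is good, and $X_j:=0$ otherwise.

For good $j$, the vector $X_j$ equals $SA_jy$ for some $y$ with $y_d=1$. Therefore
\[
\tfrac12\le\|X_j\|^2=\langle X_j,Se_j\rangle\le2\,\zeta^{\frac12-\frac1{2q}}\|X_j\|_{2q},
\]
where the last step is H\"older's inequality on the support of $Se_j$. Hence $\E\|X_j\|_{2q}^{2q}\ge\frac12\,4^{-2q}\zeta^{1-q}$ for every $j$. Next,
\[
\sum_{j,j'}\langle X_j,X_{j'}\rangle^{2q}=\Big\|\sum_jX_j^{\otimes2q}\Big\|^2\ge\sum_{i=1}^m\Big(\sum_jX_{j,i}^{2q}\Big)^2\ge\frac1m\Big(\sum_j\|X_j\|_{2q}^{2q}\Big)^2 .
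\]
The second step keeps only the diagonal entries of the tensor, and the third is Cauchy--Schwarz. By Jensen's inequality, the left side has expectation at least $n'^2\,4^{-4q}\zeta^{2-2q}/(4m)$.

For an upper bound, fix $j\ne j'$ and take $A=A_j$ and $b=e_{j'}$. Then $x^\star=0$ and the right side of Eq.~\eqref{eq:target} equals $\eta$. If both indices are good, then $\widehat x_d=\langle X_j,X_{j'}\rangle/\|X_j\|^2$. So $|\langle X_j,X_{j'}\rangle|\le4\eta$ except with probability $\delta$. Every inner product is at most $4$ in absolute value, including those with $j=j'$. The same expectation is therefore at most $n'^2\,4^{2q}(\eta^{2q}+\delta+1/n')\le3n'^2(4\eta)^{2q}$. Comparing the two bounds proves the theorem.
\end{proof}

\section{The Hash-Pooled Transform}\label{sec:transform}

\begin{definition}[Hash-pooled sketch]\label{def:sketch}
Let $C_1$ be a sufficiently large universal constant. Put $p_0:=\log(8/\delta)$ and $w:=\lceil C_1/\eta\rceil$. Let $s$ be the least power of two with $s\ge wp_0$, and put
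\[
m:=sw,\qquad t:=\lceil C_1\log(8sd/\delta)\rceil,\qquad w_0:=d+\lceil6n/s\rceil .
\]
Let $H_s\in\{\pm1\}^{s\times s}$ be the Sylvester Hadamard matrix.
\begin{itemize}
\item For $g\in[t]$ and $j\in[n]$, draw independent uniform buckets $h_g(j)\in[w_0]$ and signs $\sigma_g(j)$. Let $\pi_g(j)\in[s]$ be the number of $j'\le j$ with $h_g(j')=h_g(j)$, reduced modulo $s$.
\item For $\ell\in[s]$, define $V_\ell\in\R^{tw_0\times n}$ as follows. For each $g\in[t]$, column $j$ has the entry $t^{-1/2}\sigma_g(j)(H_s)_{\ell,\pi_g(j)}$ in row $(g,h_g(j))$. All other entries are zero.
\item If $2^s<8tn/\delta$, skip the two steps above and set every $V_\ell:=I_n$.
\end{itemize}
Draw independent CountSketches $\Phi_1,\dots,\Phi_s$ of width $w$, independently of the $V_\ell$, and define
\[
\boxed{S:=s^{-1/2}\begin{bmatrix}\Phi_1V_1\\ \vdots\\ \Phi_sV_s\end{bmatrix}\in\R^{m\times n}.}
\]
The internal dimension $N$ is the total number of rows of $V_1,\dots,V_s$.
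\end{definition}

When every $V_\ell$ is $I_n$, the sketch is a plain SparseStack. Our accuracy analysis covers this choice for every $n$. The Hadamard stage serves only to speed up dense inputs.

Let $W$ be an orthonormal basis for the columns of $A$ and the residual, and let $\Gamma:=W^\top S^\top SW$. Up to a bounded factor, the error in Eq.~\eqref{eq:target} is $u^\top\Gamma^{-1}v$ for two fixed orthogonal vectors $u,v$. We bound this quantity in three stages.

\paragraph{Stage 1: balanced blocks.} The covariances of the blocks $V_\ell W$ average exactly to the identity, have norm at most $2$, and have nearly equal traces (Lemma~\ref{lem:balanced}). We use nothing else about the $V_\ell$.

\paragraph{Stage 2: removing one block.} A block enters the resolvent $(\Gamma-zI)^{-1}$ through the inverse of a $w\times w$ matrix. We replace that matrix by a scalar. This creates a bias of order $1/s$ and a fluctuation with variance of order $1/w+1/s$ (Lemma~\ref{lem:block}).

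\paragraph{Stage 3: concentration and assembly.} A martingale bound shows that the resolvent concentrates, and a self-consistent equation shows that its mean is nearly scalar (Lemma~\ref{lem:conc}). Both estimates are for nonreal $z$, where the resolvent is always bounded. A weighted mean-value formula transfers them to $z=0$ (Lemma~\ref{lem:core}).

\subsection{Moments of Hashed Pooling}

For complex vectors and matrices, $\top$ denotes the transpose without conjugation.

\begin{claim}[CountSketch moments]\label{clm:cs}
Let $\Phi$ be a CountSketch of width $w$, and let $E:=\Phi^\top\Phi-I$. Let $x,y$ be fixed complex vectors, let $G=G^\top$ be a fixed complex matrix, and put $D:=\Phi G\Phi^\top-\frac{\tr G}{w}I_w$. Then $\E E=0$, and the following hold.
\begin{enumerate}
\item[(a)] $\E|x^\top Ey|^2\le\frac2w\|x\|^2\|y\|^2$.
\item[(b)] If $G$ is real, then $\E|\tr(GE)|^q\le\frac1w(2q\|G\|_F)^q$ for every $q\ge2$.
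\item[(c)] $\|\E[\Phi^\top D\Phi]\|\le4\|G\|$.
\item[(d)] $\E\|D\Phi y\|^2\le28(\|G\|^2+\|G\|_F^2/w)\|y\|^2$.
\end{enumerate}
\end{claim}

\begin{proof}
Write $\phi_i=\sigma_ie_{h(i)}$ for the columns of $\Phi$, and put $\chi_{ij}:=\mathbf 1[h(i)=h(j)]$. The matrix $E$ has zero diagonal. Its entries $E_{ij}=\sigma_i\sigma_j\chi_{ij}$ with $i<j$ are centered and uncorrelated, with variance $1/w$.

(a) The second moment equals $\frac1w\sum_{i<j}|x_iy_j+x_jy_i|^2\le\frac2w\sum_{i\ne j}|x_i|^2|y_j|^2$.

(b) Assume $\|G\|_F=1$, and put $\upsilon:=\sum_{i\ne j}G_{ij}^2\chi_{ij}\le1$. Given $h$, the variable $\tr(GE)$ is a polynomial of degree two in the signs, with second moment $2\upsilon$. By hypercontractivity~\cite[Theorem~9.21]{od14}, the $L^q$ norm of such a polynomial is at most $q-1$ times its $L^2$ norm. So the conditional $q$-th moment is at most $q^q(2\upsilon)^{q/2}\le(2q)^q\upsilon$. Finally, $\E\upsilon\le1/w$.

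(c) The covariances of the entries give $\E[EGE]=\frac1w((\tr G)I+G-2\diag G)$. Hence
\[
\E[\Phi^\top D\Phi]=\E[(I+E)G(I+E)]-\tfrac{\tr G}wI=G+\tfrac1w(G-2\diag G).
\]

(d) We have $\Phi G\Phi^\top\Phi y=\sum_{i,j,l}G_{ij}y_l\langle\phi_j,\phi_l\rangle\phi_i$. Split the sum into four cases: $j=l$; $i=j\ne l$; $i=l\ne j$; and $i,j,l$ distinct. Subtracting $\frac{\tr G}w\Phi y$ from the second part gives $D\Phi y=T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=\Phi Gy,&
T_2&=\sum_l\phi_ly_l\Big(\sum_{j\ne l}G_{jj}(\chi_{jl}-\tfrac1w)-\tfrac{G_{ll}}w\Big),\\
T_3&=\sum_j\phi_j\sum_{l\ne j}G_{jl}y_l\chi_{jl},&
T_4&=\sum_{i,j,l\text{ distinct}}\sigma_i\sigma_j\sigma_l\,\chi_{jl}G_{ij}y_l\,e_{h(i)}.
\end{align*}
If the coefficients $\alpha_j$ depend only on $h$, then $\E\|\sum_j\alpha_j\phi_j\|^2=\sum_j\E|\alpha_j|^2$. Also, for fixed $j$, the variables $\chi_{jl}$ with $l\ne j$ are independent with mean $1/w$. It follows that $\E\|T_1\|^2\le\|G\|^2\|y\|^2$, that $\E\|T_2\|^2\le\|G\|_F^2\|y\|^2/w$, and that
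\[
\E\|T_3\|^2\le\frac1w\sum_{j,l}|G_{jl}|^2|y_l|^2+\frac1{w^2}\|(G-\diag G)y\|^2\le5\|G\|^2\|y\|^2 .
\]
In $T_4$, terms with different sets $\{i,j,l\}$ are orthogonal in $L^2$, and each set has six orderings. So $\E\|T_4\|^2\le6\|G\|_F^2\|y\|^2/w$. The bound $\|\sum_iT_i\|^2\le4\sum_i\|T_i\|^2$ finishes the proof.
\end{proof}

\section{Proof of the Core Lemma}\label{sec:core}

We use three known results.

\begin{fact}[SparseStack embedding, {\cite[Theorem~1.1 and Section~7]{h26}}]\label{fact:ose}
Let $W$ have $k$ orthonormal columns, and let $0<\rho,\delta'<1$. Let $Z$ be a SparseStack of $t$ CountSketches of width $w'$, with $t\ge C\rho^{-1}\log(2k/\delta')$ and $tw'\ge C\rho^{-2}(k+\log(1/\delta'))$ and $w'\ge2$. Then $\|W^\top Z^\top ZW-I\|\le\rho$ with probability at least $1-\delta'$.
\end{fact}

Theorem~1.1 of~\cite{h26} fixes particular values of $t$ and $w'$. The moment bound that proves it decreases in both parameters, which gives the form above.

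\begin{fact}[Gaussian comparison, {\cite[Theorem~1.1]{t26}}]\label{fact:tropp}
Let $X_1,\dots,X_s$ be independent, centered, square-integrable symmetric $k\times k$ matrices with $\lambda_{\max}(X_\ell)\le\rho$. Let $X'$ be the centered Gaussian matrix with the covariance of $\sum_\ell X_\ell$. Put $\varphi:=\E\lambda_{\max}(X')$ and $\sigma^2:=\sup_{\|u\|=1}\operatorname{Var}[u^\top X'u]$. Then, for $y\ge0$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum_\ell X_\ell\Big)\ge\varphi+\sqrt{2y(\rho\varphi/3+\sigma^2)}+\rho y/3\Big]\le ke^{-y}.
\]
\end{fact}

\begin{fact}[Bernstein's inequality for martingales]\label{fact:bern}
Let $X_1,\dots,X_s$ be complex martingale differences with $\E[|X_\ell|^q\mid\mathcal F_{\ell-1}]\le\nu(Kq)^q$ for all integers $q\ge2$. Then $\|\sum_\ell X_\ell\|_{L^p}\le CK(\sqrt{ps\nu}+p)$ for all $p\ge1$.
\end{fact}

To see the last fact, treat the real and imaginary parts separately. Since $q^q\le e^qq!$, each conditional moment generating function is at most $\exp(2\nu e^2K^2\lambda^2)$ for $|\lambda|\le1/(2eK)$. Now apply the Chernoff bound and integrate the tail.

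\subsection{Block Geometry Supplied by the Block Hadamard Transform}

\begin{definition}[Balanced family]
Real matrices $W_1,\dots,W_s$ with $k$ columns form a \emph{balanced family} if the matrices $\Sigma_\ell:=W_\ell^\top W_\ell$ satisfy
\[
\frac1s\sum_{\ell=1}^s\Sigma_\ell=I_k,\qquad\text{and}\qquad\|\Sigma_\ell\|\le2,\quad|\tr\Sigma_\ell-k|\le\sqrt k\quad\text{for all }\ell\in[s].
\]
\end{definition}

\begin{lemma}[The blocks are balanced]\label{lem:balanced}
Let $W\in\R^{n\times k}$ be fixed with orthonormal columns, where $k\le d+1$. With probability at least $1-\delta/2$, the matrices $W_\ell:=V_\ell W$ form a balanced family.
\end{lemma}

\begin{proof}
If every $V_\ell$ is $I_n$, then $\Sigma_\ell=I_k$ and there is nothing to prove. So assume $2^s\ge8tn/\delta$.

Fix $g$ and $j$. The probability that at least $s$ other indices share the bucket $h_g(j)$ is at most $\binom ns w_0^{-s}\le(en/(sw_0))^s\le2^{-s}$. So, except with probability $tn2^{-s}\le\delta/8$, every bucket holds at most $s$ indices. In that case, distinct indices in one bucket use distinct columns of $H_s$. These columns are orthogonal, so $\frac1s\sum_\ell V_\ell^\top V_\ell=I_n$. This gives the first condition.

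Now fix $\ell$. Given the buckets, the products $\sigma_g(j)(H_s)_{\ell,\pi_g(j)}$ are independent uniform signs. Hence $V_\ell$ is distributed as a SparseStack of $t$ CountSketches of width $w_0\ge d+1$. By Fact~\ref{fact:ose} with $\rho=1/2$, we have $\|\Sigma_\ell\|\le2$ except with probability $\delta/(8s)$.

Moreover, $\tr\Sigma_\ell-k$ is the average of $t$ independent copies of $\tr(WW^\top E)$, with $E$ as in Claim~\ref{clm:cs}, and $\|WW^\top\|_F=\sqrt k$. For $p:=\log(8s/\delta)\le t/C_1$, Claim~\ref{clm:cs}(b) and Fact~\ref{fact:bern} give
\[
\|\tr\Sigma_\ell-k\|_{L^p}\le C\sqrt k\,(\sqrt{p/t}+p/t)\le\sqrt k/e .
\]
By Markov's inequality, the trace condition fails with probability at most $\delta/(8s)$. A union bound over $\ell$ completes the proof.
\end{proof}

\subsection{Removing One Block from the Resolvent}

For the rest of Section~\ref{sec:core}, fix a balanced family. Only the CountSketches $\Phi_1,\dots,\Phi_s$ of width $w$ are random. We assume, for a large universal constant $C_0\ge320$, that
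\begin{equation}\label{eq:standing}
m=sw\ge C_0k,\qquad s\ge C_0\log(2k).
\end{equation}
Put
\[
Y_\ell:=\Phi_\ell W_\ell,\qquad E_\ell:=\Phi_\ell^\top\Phi_\ell-I,\qquad\Gamma:=\frac1s\sum_\ell Y_\ell^\top Y_\ell,\qquad\psi_p:=\sqrt{\frac pm}+\frac ps .
\]

\begin{definition}[Resolvents and block errors]\label{def:res}
For nonreal $z$ with $|z|=1/4$, put $\kappa:=1/|\operatorname{Im}z|\ge4$ and
\begin{align*}
R&:=(\Gamma-zI)^{-1},&R_\ell&:=(\Gamma-\tfrac1sY_\ell^\top Y_\ell-zI)^{-1},&\Omega_\ell&:=(I_w+\tfrac1sY_\ell R_\ell Y_\ell^\top)^{-1},\\
\tau_\ell&:=\tfrac1m\tr(\Sigma_\ell R_\ell),&\theta_\ell&:=(1+\tau_\ell)^{-1},&B_\ell&:=Y_\ell^\top\Omega_\ell Y_\ell-\theta_\ell\Sigma_\ell .
\end{align*}
We write $\E_\ell$ for the expectation over $\Phi_\ell$ alone.
\end{definition}

All these matrices are complex symmetric. The quantities $R_\ell,\tau_\ell,\theta_\ell$ do not depend on $\Phi_\ell$.

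\begin{claim}[Exact identities]\label{clm:id}
The inverses above exist, and $\|R\|,\|R_\ell\|,\|\Omega_\ell\|,|\theta_\ell|\le\kappa$. Moreover,
\begin{align}
R&=R_\ell-\tfrac1sR_\ell(\theta_\ell\Sigma_\ell+B_\ell)R_\ell,\label{eq:loo}\\
I+zR&=\frac1s\sum_\ell(\theta_\ell\Sigma_\ell+B_\ell)R_\ell.\label{eq:self}
\end{align}
\end{claim}

\begin{proof}
The bounds on $R$ and $R_\ell$ hold for the resolvent of any real symmetric matrix. Multiplying $R_\ell-R=\frac1sR_\ell Y_\ell^\top Y_\ell R$ on the left by $Y_\ell$ gives
\[
Y_\ell R_\ell=(I+\tfrac1sY_\ell R_\ell Y_\ell^\top)Y_\ell R .
\]
It follows that $\Omega_\ell$ exists and equals $I-\frac1sY_\ell RY_\ell^\top$, and that $Y_\ell R=\Omega_\ell Y_\ell R_\ell$. Substituting the last identity into the formula for $R_\ell-R$ gives Eq.~\eqref{eq:loo}. Substituting it into $I+zR=\Gamma R$ gives Eq.~\eqref{eq:self}.

Since $\frac1sY_\ell^\top Y_\ell\preceq\Gamma$, we can write $s^{-1/2}Y_\ell=O\Gamma^{1/2}$ with $\|O\|\le1$. Hence $\|\Omega_\ell\|\le1+\|I+zR\|\le2+\kappa/4\le\kappa$.

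Finally, $\tau_\ell$ is a nonnegative combination of numbers $1/(\lambda-z)$ with $\lambda\ge0$, and $\operatorname{Im}\frac z{\lambda-z}=\frac{\lambda\operatorname{Im}z}{|\lambda-z|^2}$. So $|z|\,|1+\tau_\ell|\ge|\operatorname{Im}(z+z\tau_\ell)|\ge|\operatorname{Im}z|$, which gives $|\theta_\ell|\le\kappa$.
\end{proof}

\begin{lemma}[Bias and fluctuation of one block]\label{lem:block}
Let $u,v\in\C^k$ be unit vectors that may depend on all blocks other than $\ell$. Put $F:=u^\top B_\ell v$ and $\nu:=1/w+1/s$. Then:
\begin{enumerate}
\item[(a)] $|\E_\ell F|\le C\kappa^5/s$.
\item[(b)] $\E_\ell|F|^q\le\nu(C\kappa^3q)^q$ for every $q\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the other blocks, and drop the index $\ell$ from $\Phi,E,\Omega,\theta$. Put
\[
x:=W_\ell u,\qquad y:=W_\ell v,\qquad G:=W_\ell R_\ell W_\ell^\top,\qquad\Delta:=\tfrac1s\big(\Phi G\Phi^\top-\tfrac{\tr G}wI\big).
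\]
Then $\|x\|^2,\|y\|^2\le2$ and $\|G\|\le2\kappa$. Since $G$ has rank at most $k\le sw$, we also have $\|G\|_F^2/w\le4\kappa^2s$. Claim~\ref{clm:cs}(d) therefore gives
\begin{equation}\label{eq:delta}
\E_\ell\|\Delta\Phi x\|^2\le C\kappa^2/s,\qquad\E_\ell\|\Delta\Phi y\|^2\le C\kappa^2/s .
\end{equation}
Because $\tr G=m\tau_\ell$, we have $\Omega^{-1}=\theta^{-1}I+\Delta$. Hence $\Omega=\theta I-\theta\Omega\Delta=\theta I-\theta^2\Delta+\theta^2\Delta\Omega\Delta$. Since $F=(\Phi x)^\top\Omega\Phi y-\theta x^\top y$, we obtain
\begin{align}
F&=\theta\,x^\top Ey-\theta\,(\Phi x)^\top\Omega\,\Delta\Phi y\label{eq:first}\\
&=\theta\,x^\top Ey-\theta^2x^\top\Phi^\top\Delta\Phi y+\theta^2(\Delta\Phi x)^\top\Omega\,(\Delta\Phi y).\label{eq:second}
\end{align}

(a) Take expectations in Eq.~\eqref{eq:second}. The first term has mean zero. By Claim~\ref{clm:cs}(c), the mean of the second is at most $C\kappa^3/s$ in absolute value. By Cauchy--Schwarz and Eq.~\eqref{eq:delta}, that of the third is at most $C\kappa^5/s$.

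(b) Put $\xi:=\big|\|\Phi x\|^2-\|x\|^2\big|+\big|\|\Phi y\|^2-\|y\|^2\big|$. Claim~\ref{clm:cs}(b), applied to the real parts of $xx^*$ and $yy^*$, gives $\E_\ell\xi^q\le(Cq)^q/w$. For every outcome,
\[
|F|\le\kappa\|\Phi x\|\|\Phi y\|+2\kappa\le\kappa(4+\xi).
\]
On the event $\xi>1$, this is at most $5\kappa\xi$. That event therefore contributes at most $(C\kappa q)^q/w$ to the $q$-th moment. On the event $\xi\le1$, we have $|F|\le5\kappa$ and $\|\Phi x\|\le2$, so Eq.~\eqref{eq:first} gives $|F|\le\kappa|x^\top Ey|+2\kappa^2\|\Delta\Phi y\|$. Thus
\[
\E_\ell[|F|^q\mathbf 1_{\xi\le1}]\le(5\kappa)^{q-2}\,\E_\ell[|F|^2\mathbf 1_{\xi\le1}]\le(5\kappa)^{q-2}\,C\kappa^6\nu\le\nu(C\kappa^3)^q .
\]
The second step uses Claim~\ref{clm:cs}(a) and Eq.~\eqref{eq:delta}, and the third uses $q+4\le3q$.
\end{proof}

\subsection{Concentration of the Design and the Resolvent}

\begin{lemma}[Lower spectral edge]\label{lem:edge}
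The event $\mathcal G:=\{\Gamma\succeq I/2\}$ fails with probability at most $e^{-s/512}\le1/s$.
\end{lemma}

\begin{proof}
We argue as Tropp~\cite{t26} does for identically distributed blocks. Write $I-\Gamma=\sum_\ell X_\ell$ with $X_\ell:=-\frac1sW_\ell^\top E_\ell W_\ell\preceq\frac1s\Sigma_\ell\preceq\frac2sI$. In the notation of Fact~\ref{fact:tropp}, we may take $\rho=2/s$, and Claim~\ref{clm:cs}(a) gives $\sigma^2\le8/m$.

The unit sphere has a $1/4$-net of size at most $9^k$, and $\|X'\|$ is at most twice the maximum of $|u^\top X'u|$ over this net. Hence $\varphi\le2\sigma\sqrt{2\log(2\cdot9^k)}\le1/8$ by Eq.~\eqref{eq:standing}. For $y=s/256$, the threshold in Fact~\ref{fact:tropp} is at most
\[
\tfrac18+\sqrt{\tfrac1{1536}+\tfrac1{16}}+\tfrac1{384}<\tfrac12 .
\]
So $\Pr[\mathcal G^c]\le ke^{-s/256}$. Eq.~\eqref{eq:standing} now gives both stated inequalities.
\end{proof}

\begin{lemma}[Resolvent concentration and bias]\label{lem:conc}
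Let $z$ be as in Definition~\ref{def:res}, and put $\bar R:=\E R$.
\begin{enumerate}
\item[(a)] For fixed unit vectors $u,v\in\C^k$ and $p\ge1$, we have $\|u^\top(R-\bar R)v\|_{L^p}\le C\kappa^5\psi_p$.
\item[(b)] There is $\mu\in\C$ with $\|\bar R-\mu I\|\le C\kappa^7\psi_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $F_\ell:=(R_\ell u)^\top B_\ell(R_\ell v)$. By Eq.~\eqref{eq:loo}, the quantity $u^\top Rv+F_\ell/s$ does not depend on $\Phi_\ell$. Let $\mathcal F_\ell$ be generated by $\Phi_1,\dots,\Phi_\ell$. The Doob martingale of $u^\top Rv$ then has increments
\[
-\tfrac1s\big(\E[F_\ell\mid\mathcal F_\ell]-\E[F_\ell\mid\mathcal F_{\ell-1}]\big).
\]
By Jensen's inequality, Lemma~\ref{lem:block}(b) and $\|R_\ell\|\le\kappa$, their conditional $q$-th absolute moments are at most $\nu(C\kappa^5q/s)^q$. Fact~\ref{fact:bern} gives the bound $C\kappa^5(\sqrt{p\nu/s}+p/s)$. Since $\nu/s=1/m+1/s^2$, this is at most $C\kappa^5\psi_p$.

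(b) If $\kappa>s$, then $\|\bar R\|\le\kappa\le\kappa^2/s$, and $\mu=0$ works. So assume $\kappa\le s$. On $\mathcal G$ we have $\|R\|\le4$, and Lemma~\ref{lem:edge} gives $\|\bar R\|\le4+\kappa/s\le5$. Define the deterministic quantities
\[
\bar\tau_\ell:=\frac{\tr(\Sigma_\ell\bar R)}m,\quad\bar\theta_\ell:=\frac1{1+\bar\tau_\ell},\quad\tau_0:=\frac{\tr\bar R}m,\quad\theta_0:=\frac1{1+\tau_0},\quad\Theta:=\frac1s\sum_\ell\bar\theta_\ell\Sigma_\ell .
\]
Note that $|\bar\tau_\ell|,|\tau_0|\le10k/m\le1/32$.

We first derive an approximate equation for $\bar R$. Eq.~\eqref{eq:loo} and Lemma~\ref{lem:block}(b) give $\E|u^\top(R_\ell-R)v|\le C\kappa^5/s$ for fixed unit vectors $u,v$. Together with part~(a), this yields
\begin{equation}\label{eq:close}
\E|u^\top(R_\ell-\bar R)v|\le C\kappa^5\psi_1 .
\end{equation}
Expand $\Sigma_\ell$ in its eigenvectors and use $\tr\Sigma_\ell\le2k\le m$. Eq.~\eqref{eq:close} then gives $\E|\tau_\ell-\bar\tau_\ell|\le C\kappa^5\psi_1$. Since $\theta_\ell-\bar\theta_\ell=\theta_\ell\bar\theta_\ell(\bar\tau_\ell-\tau_\ell)$, we get $\E|\theta_\ell-\bar\theta_\ell|\le C\kappa^6\psi_1$. Using Eq.~\eqref{eq:close} once more,
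\[
\|\E[\theta_\ell R_\ell]-\bar\theta_\ell\bar R\|\le\kappa\,\E|\theta_\ell-\bar\theta_\ell|+|\bar\theta_\ell|\,\|\E R_\ell-\bar R\|\le C\kappa^7\psi_1 .
\]
Lemma~\ref{lem:block}(a) also gives $\|\E[B_\ell R_\ell]\|\le C\kappa^6/s$. Taking expectations in Eq.~\eqref{eq:self}, we conclude that
\begin{equation}\label{eq:dyson}
\|(\Theta-zI)\bar R-I\|\le C\kappa^7\psi_1 .
\end{equation}

We now show that this equation forces $\bar R$ to be nearly scalar. Put $\beta:=\|\bar R-\frac{\tr\bar R}kI\|$. By the norm and trace conditions of a balanced family,
\[
|\bar\tau_\ell-\tau_0|=\frac1m\Big|\tr\Big(\Sigma_\ell\big(\bar R-\tfrac{\tr\bar R}kI\big)\Big)+\tfrac{\tr\bar R}k(\tr\Sigma_\ell-k)\Big|\le\frac{2k\beta+5\sqrt k}m .
\]
We have $|\bar\theta_\ell-\theta_0|\le2|\bar\tau_\ell-\tau_0|$. Since the $\Sigma_\ell$ average exactly to $I$,
\[
\|\Theta-\theta_0I\|=\Big\|\frac1s\sum_\ell(\bar\theta_\ell-\theta_0)\Sigma_\ell\Big\|\le\frac{8k\beta+20\sqrt k}m .
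\]
Put $\mu:=1/(\theta_0-z)$, so that $|\mu|\le2$. Combining the last bound with Eq.~\eqref{eq:dyson}, $\|\bar R\|\le5$ and $\sqrt k/m\le\psi_1$ gives
\[
\|\bar R-\mu I\|\le2\|(\theta_0-z)\bar R-I\|\le C\kappa^7\psi_1+80k\beta/m .
\]
Finally, $\beta\le2\|\bar R-\mu I\|$ and $m\ge320k$. The last term is therefore at most $\frac12\|\bar R-\mu I\|$, and we move it to the left side.
\end{proof}

\subsection{The Core Lemma}

\begin{lemma}[Core lemma]\label{lem:core}
Consider a balanced family satisfying Eq.~\eqref{eq:standing}. For fixed orthogonal unit vectors $u,v\in\R^k$ and every $p\ge1$,
\[
\|\mathbf 1_{\mathcal G}\,u^\top\Gamma^{-1}v\|_{L^p}\le C\psi_p,\qquad\|v^\top\Gamma v-1\|_{L^p}\le C\psi_p .
\]
\end{lemma}

\begin{proof}
Put $f(z):=u^\top(\Gamma-zI)^{-1}v$. Since $u^\top v=0$, Lemma~\ref{lem:conc} gives
\[
\|f(z)\|_{L^p}\le C|\operatorname{Im}z|^{-7}\psi_p\qquad\text{for all nonreal $z$ with }|z|=1/4 .
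\]
On $\mathcal G$, the function $(1-16z^2)^7f(z)$ is holomorphic in the disk $|z|<1/2$, and its value at $0$ is $u^\top\Gamma^{-1}v$. At $z=e^{i\alpha}/4$, we have $|1-16z^2|=2|\sin\alpha|=8|\operatorname{Im}z|$. The mean-value property and Minkowski's integral inequality give
\[
\|\mathbf 1_{\mathcal G}f(0)\|_{L^p}\le\frac1{2\pi}\int_0^{2\pi}(2|\sin\alpha|)^7\,\|f(e^{i\alpha}/4)\|_{L^p}\,d\alpha\le C\psi_p .
\]
For the second bound, write $v^\top\Gamma v-1=\frac1s\sum_\ell(W_\ell v)^\top E_\ell(W_\ell v)$. By Claim~\ref{clm:cs}(b), Fact~\ref{fact:bern} applies with $K=4/s$ and $\nu=1/w$.
\end{proof}

\section{Regression Consequence and Running Time}\label{sec:consequences}

Write $A=U\Lambda$, where $U$ has orthonormal columns and $\Lambda\in\R^{d\times d}$ is invertible. Put $r:=b-Ax^\star$ and $c:=\Lambda^{-\top}a$. Then $U^\top r=0$ and $\|c\|\le\|a\|\|A^\dagger\|$, and $a^\top(x-x^\star)=c^\top\Lambda(x-x^\star)$ for every $x$. So it suffices to bound the error by $\eta\|c\|\|r\|$. By scaling, we assume $\|c\|=1$ and $\|r\|\in\{0,1\}$. Put $W:=[U,r]$ if $r\ne0$, and $W:=U$ otherwise.

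\subsection{Regression Consequence and Row Count}

\begin{proof}[Proof of Theorem~\ref{thm:main}: accuracy]
Definition~\ref{def:sketch} gives $w^2p_0\le m\le2w^2p_0=O(\epsilon^{-2}d\log(1/\delta))$. It also gives $s\ge C_1\sqrt d\,p_0$ and $\psi_{p_0}\le2/w\le2\eta/C_1$. For large $C_1$, Eq.~\eqref{eq:standing} therefore holds for $k\le d+1$.

By Lemma~\ref{lem:balanced}, the family $V_\ell W$ is balanced except with probability $\delta/2$. For a plain SparseStack, it is always balanced. Condition on a balanced outcome, and note that $\Gamma=W^\top S^\top SW$. By Lemma~\ref{lem:edge}, the event $\mathcal G$ fails with probability at most $e^{-p_0}=\delta/8$. On $\mathcal G$, the matrix $SA$ has full column rank. If $r=0$, then $\widehat x=x^\star$ and we are done.

Otherwise, take $u:=(c,0)$ and $v:=e_{d+1}$. Apply Lemma~\ref{lem:core} with $p=p_0$, followed by Markov's inequality. Except with further probability $2e^{-p_0}=\delta/4$, we get
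\[
|u^\top\Gamma^{-1}v|\le eC\psi_{p_0}\le\eta/2,\qquad v^\top\Gamma v\le2 .
\]
Write $\Gamma=\begin{bmatrix}\Gamma_0&h\\h^\top&\gamma\end{bmatrix}$, where $\gamma=v^\top\Gamma v$. The normal equations give $\Lambda(\widehat x-x^\star)=\Gamma_0^{-1}h$, and block inversion gives
\[
u^\top\Gamma^{-1}v=-\frac{c^\top\Gamma_0^{-1}h}{\gamma-h^\top\Gamma_0^{-1}h}.
\]
The denominator lies in $(0,\gamma]$, so $|c^\top\Gamma_0^{-1}h|\le\eta$. The total failure probability is less than $\delta$. The simultaneous guarantee follows by a union bound over $a=e_1,\dots,e_d$.
\end{proof}

The case $r=0$ also shows that these sketches are nondegenerate for $\delta\le1/4$, because $\E\|Se_j\|^2=1$.

\subsection{Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:main}: sparsity and time]
Each $V_\ell$ has at most $t$ nonzeros per column, and multiplying by $\Phi_\ell$ does not increase this number. So we may take $\zeta:=st$, which has the stated order. In the Hadamard case,
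\[
N=stw_0\le t(sd+6n+s)=\wt O(n+\epsilon^{-1}d^{3/2}).
\]
In the other case, $N=sn\le n\log_2(8tn/\delta)$. Drawing the sketch and computing the positions $\pi_g(j)$ costs $O(N)$, which is $O(\zeta n)$.

There are two ways to apply the same matrix $S$. First, each column of $S$ can be listed in $O(\zeta)$ time, so processing the nonzeros of $[A,b]$ one by one costs $O(\zeta\cdot\nnz+md)$. Second, for each column of $[A,b]$, we can write its signed entries into $tw_0$ arrays of length $s$, apply the fast Hadamard transform to each array, and hash the $N$ outputs. If $V_\ell=I_n$, we just hash $s$ copies of the column. This costs $O(Nd\log N+md)$ in total. We use the cheaper way.

Forming and solving the normal equations costs $O(\Tmat(d,m,d)+d^\omega)$, which absorbs the term $md$. Finally, $\Tmat(d,m,d)=O(md^{\omega-1})=\wt O(\epsilon^{-2}d^\omega)$.
\end{proof}

\subsection{Input-Sparsity Time by a Median of Iterates}

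The bound in Lemma~\ref{lem:core} contains the term $1/s$ even at constant confidence. So it does not justify taking a median of very sparse sketch-and-solve estimates. Instead, we use each CountSketch for only one refinement step. The vectors it acts on are then independent of it.

\begin{definition}[Median-of-iterates decoder]\label{def:decoder}
Put $L_0:=\lceil\log_2\eta^{-2}\rceil$, and let $L$ be the least odd integer with $L\ge\log_2(4/\delta)$. For $0\le i\le L_0+L$, put
\[
\eta_i^2:=2^{\max\{L_0-i,\,0\}}\eta^2,\qquad w_i':=\lceil900(d+\eta_i^{-2})\rceil .
\]
The sketch stacks the following independent matrices:
\begin{itemize}
\item a SparseStack $Z$ with $O(\log(d/\delta))$ nonzeros per column and $O(d+\log(1/\delta))$ rows that satisfies Fact~\ref{fact:ose} for $k=d+1$, $\rho=1/17$ and $\delta'=\delta/2$;
\item CountSketches $\Phi_i$ of width $w_i'$, for $i=1,\dots,L_0+L$.
\end{itemize}
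The decoder computes $P:=((ZA)^\top ZA)^{-1}$, and returns zero if this inverse does not exist. It then sets
\[
x_0:=P(ZA)^\top Zb,\qquad x_i:=x_{i-1}+P(\Phi_iA)^\top(\Phi_ib-\Phi_iAx_{i-1}).
\]
Its estimate of $a^\top x^\star$ is the median of $a^\top x_i$ over $L_0<i\le L_0+L$.
\end{definition}

\begin{lemma}[Accuracy of the median]\label{lem:median}
For fixed $A,b,a$, with probability at least $1-\delta$, this estimate is within $\eta\|a\|\|Ax^\star-b\|\|A^\dagger\|$ of $a^\top x^\star$.
\end{lemma}

\begin{proof}
Except with probability $\delta/2$, we have $\|W^\top Z^\top ZW-I\|\le1/17$. Condition on such a $Z$. If $r=0$, every iterate equals $x^\star$, so assume $\|r\|=1$. Put
\[
M:=(U^\top Z^\top ZU)^{-1},\qquad K:=I-M,\qquad y_i:=\Lambda(x_i-x^\star).
\]
Then $\|M\|\le17/16$ and $\|K\|\le1/16$. Also, $y_0=MU^\top Z^\top Zr$ has norm at most $1/16$. Since $b-Ax_{i-1}=r-Uy_{i-1}$ and $U^\top r=0$, the iteration reads
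\[
y_i=Ky_{i-1}+M\xi_i,\qquad\xi_i:=U^\top(\Phi_i^\top\Phi_i-I)(r-Uy_{i-1}).
\]
Let $\E_i$ denote the expectation over $\Phi_i$ given the earlier steps. By Claim~\ref{clm:cs},
\[
\E_i\xi_i=0,\qquad\E_i[\xi_i\xi_i^\top]\preceq\tfrac2{w_i'}(1+\|y_{i-1}\|^2)I .
\]

We track the error in direction $c$ and the Euclidean error with a single quadratic form:
\[
Q:=\frac1dI+\sum_{j\ge0}128^jK^jcc^\top K^j,\qquad\Psi_i:=\frac{y_i^\top Qy_i}{\eta_i^2}.
\]
Since $\|K\|^2\le1/256$, the series converges, and
\[
Q\succeq cc^\top,\qquad Q\succeq\tfrac1dI,\qquad KQK\preceq\tfrac1{128}Q,\qquad\tr Q\le3 .
\]
In particular, $2\tr(MQM)\le6(17/16)^2\le7$. Therefore
\[
\E_i[y_i^\top Qy_i]\le\frac{y_{i-1}^\top Qy_{i-1}}{128}+\frac7{w_i'}\big(1+d\,y_{i-1}^\top Qy_{i-1}\big)\le\frac{y_{i-1}^\top Qy_{i-1}}{64}+\frac{\eta_i^2}{128}.
\]
In the first step the cross term vanishes because $\E_i\xi_i=0$, and the second step uses the choice of $w_i'$. As $\eta_{i-1}^2\le2\eta_i^2$, we obtain
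\begin{equation}\label{eq:drift}
\E_i\Psi_i\le(1+\Psi_{i-1})/32 .
\end{equation}
We have $\eta_0\ge1$, so $\Psi_0\le1$. By induction, $\E\Psi_{L_0}\le1$.

Call step $i$ bad if $\Psi_i>1$, and let $I_i$ be the indicator of this event. If $i>L_0$ and step $i$ is not bad, then $|c^\top y_i|\le\eta$. Checking the cases $I_i=0$ and $I_i=1$ shows that $16^{I_i}(1+\Psi_i)\le1+32\Psi_i$. By Eq.~\eqref{eq:drift},
\[
\E_i[16^{I_i}(1+\Psi_i)]\le2(1+\Psi_{i-1}).
\]
Let $N_{\rm bad}$ count the bad steps among the last $L$. Applying this inequality $L$ times, from the last step backwards, gives $\E[16^{N_{\rm bad}}]\le2^L\,\E[1+\Psi_{L_0}]\le2^{L+1}$. Hence
\[
\Pr[N_{\rm bad}\ge L/2]\le2^{L+1}4^{-L}\le\delta/2 .
\]
Outside this event, more than half of the values $c^\top y_i$ lie in $[-\eta,\eta]$, and so does their median.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoder}]
The sketch of Definition~\ref{def:decoder} has $O(\log(d/\delta))+L_0+L=O(\log(d/(\epsilon\delta)))$ nonzeros per column. The numbers $\eta_i^{-2}$ grow geometrically up to $i=L_0$, and $d\le\eta^{-2}$. So the number of rows is
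\[
m=O(dL_0+\eta^{-2}L)=O(d\log d+\epsilon^{-2}d\log(1/\delta)),
\]
where the last step uses $\log(1/\epsilon)\le\epsilon^{-2}$. With Lemma~\ref{lem:median}, this proves the claim for a single direction.

Sketching costs $O(\nnz\cdot\log(d/(\epsilon\delta))+md)$. Computing $P$ and $x_0$ costs $O(d^\omega+d^2\log(1/\delta))$. Step $i$ consists of three matrix--vector products and costs $O(w_i'd)$, so all steps together cost $O(md)$.

For all coordinates, replace $\delta$ by $\delta/d$ and let $\wt x$ be the coordinate-wise median of the last $L$ iterates. This takes $O(dL)$ further time. The iterates do not depend on $a$, so Lemma~\ref{lem:median} and a union bound over $a=e_1,\dots,e_d$ give the $\ell_\infty$ bound. The row count becomes $O(\epsilon^{-2}d\log(d/\delta))$, and the costs above add up to the stated time.
\end{proof}

\end{document}
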